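# Perfect Prediction Is Undecidable in Finite Three-Player Games with Mixed Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Perfectly Transparent Equilibrium (PTE) is the outcome that agents who predict each other perfectly are meant to reach by deduction alone. It is defined by iterated deletion of strategy profiles that are not individually rational. We apply the same deletion to the mixed strategies of finite games with rational payoffs. For two players, existence of a PTE is decidable. For three players it is $\Pi^0_1$-complete, even if the game is fixed except for one payoff.

Moreover, no algorithm that halts on all three-player games finds the PTE whenever it is unique, pure and robust. Robust means that it remains the only PTE when payoffs are slightly perturbed, and also when probabilities are confined to any sufficiently fine grid with ties broken arbitrarily. Such grids are finite games without ties, to which the original definition applies literally.

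We also settle Fourny's conjecture that epistemic omniscience, full logical omniscience and necessary rationality have no useful common model, reading "useful" as "allowing more than one profile". It holds for pure strategies in finite games without ties, and it fails for mixed strategies.

## 1 Introduction: prediction by deduction

Hofstadter (1983) and Dupuy (2000) proposed that ideal agents can anticipate each other because they all carry out the same reasoning. Fourny, Reiche and Dupuy (2018) made this precise for games in extensive form. For games in normal form, Fourny (2020) defined the Perfectly Transparent Equilibrium. In a finite game without ties there is at most one, and it is Pareto optimal.

Fourny (2018) gave the PTE a Kripke semantics. Agents are rational and know each other's strategies in all possible worlds, and the $k$-th round of deletion corresponds to the $k$-th level of logical omniscience. That paper compares the levels to the steps of a Turing machine computing the equilibrium. It ends by conjecturing an impossibility triangle: no useful model combines epistemic omniscience, necessary rationality and full logical omniscience.

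The underlying question is whether reasoning can deliver perfect prediction. With finitely many profiles, the deletion must stop. But agents can also toss coins. It is then natural to let a predictor know the lottery that an agent chooses, although not its realization. We study this case and obtain three results.

- In a finite game without ties, a model with all three properties of the triangle allows only one pure profile. With mixed strategies, the prisoner's dilemma has such a model in which every strategy is possible (Theorem 1).
- With three players and mixed strategies, the levels of deletion can run an arbitrary computation. If it halts, its output determines whether there is a PTE and which profile it is. This conclusion persists under small changes of payoffs and on fine grids without ties (Theorem 2).
- With two players, mixed strategies and rational payoffs, the set of PTEs is computable (Theorem 3).

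Theorem 2 is the main result. It shows that the PTE in mixed strategies cannot be completed to a decision rule that is computable on all finite games.

Istrate (2020) objected to the PTE on the grounds of its cognitive cost, and we know of no earlier undecidability result for it. Binmore (1987) and Canning (1992) derived limits on computable rationality from opponents that are arbitrary machines. Undecidability is also known for equilibrium problems in stochastic games of infinite duration (Ummels and Wojtczak, 2009). For finite matrix games, the closest results concern learning: replicator dynamics can simulate Turing machines (Andrade, Frongillo and Piliouras, 2022) and can have noncomputable basin probabilities (Hirota, 2026). Here the game is played once, and the undecidable object is the solution itself. By contrast, the Nash equilibria of a finite game form a semialgebraic set, about which every first-order question is decidable (Tarski, 1951). Deletion of mixed strategies under ordinary dominance is studied by Echenique and Friedenberg (2026).

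Section 2 gives the definitions. Section 3 treats the impossibility triangle. Section 4 states and proves the results on computability, and Section 5 concludes. Borrowed techniques are credited in Section 6.

## 2 Background: the Perfectly Transparent Equilibrium and mixed strategies

### 2.1 Games and preemption

All our games have finitely many players, nonempty compact metric strategy sets $\Sigma_i$ and continuous payoffs $u_i$. This covers finite games and their *mixed extensions*, in which players randomize independently and receive expected payoffs. For vectors, $y\ge v$ and $y\gg v$ mean weak and strict inequality in every coordinate. We write $e_i$ for the unit vectors and $\mathbf 1$ for their sum.

For a vector $v$ of *thresholds*, let
$$S(v)=\{\sigma: u(\sigma)\ge v\}.$$
The *slice* of a strategy $\sigma_i$ in a set of profiles consists of the profiles of that set in which $i$ plays $\sigma_i$. If $S(v)\neq\emptyset$, let
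$$m_i(v)=\sup_{\sigma_i}\ \min\{u_i(\sigma_i,\tau_{-i}):(\sigma_i,\tau_{-i})\in S(v)\},$$
where the supremum ranges over strategies with a nonempty slice. Clearly $m(v)\ge v$.

**Definition 1 (Perfectly Transparent Equilibrium).** Let $v^0=(-\infty,\dots,-\infty)$, $\mathcal S_k=S(v^k)$ and $v^{k+1}=m(v^k)$. If some $\mathcal S_k$ is empty, so are all later ones. A PTE is a profile in $\mathcal S_\infty=\bigcap_k\mathcal S_k$.

This is the recursion of Fourny (2018), with a supremum in place of a maximum and with ties allowed.

**Lemma 1 (The limit of the deletion).** *If every $\mathcal S_k$ is nonempty, then $v^k$ converges to a vector $v^\infty$, and $\mathcal S_\infty=S(v^\infty)\ne\emptyset$. On every nonempty slice of a strategy of player $i$ in $\mathcal S_\infty$, the minimum of $u_i$ is $v_i^\infty$. In particular, $m(v^\infty)=v^\infty$.*

*Proof (Lemma 1).* The thresholds are nondecreasing and bounded above, and the sets $\mathcal S_k$ are nested and compact. This gives the first claim. Suppose that $\sigma_i$ has a nonempty slice in $\mathcal S_\infty$. Its slice in $\mathcal S_k$ contains a profile with $u_i\le v_i^{k+1}\le v_i^\infty$. The parts of these slices on which $u_i\le v_i^\infty$ are therefore nonempty, nested and compact, so they have a common point. ∎

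### 2.2 Robust equilibria

Mixed extensions have ties and infinitely many profiles, whereas the PTE was designed for games that have neither. We single out the conclusions that do not depend on these features.

An *$N$-grid* of a finite game $\Gamma$ is a finite game whose strategies are the mixed strategies of $\Gamma$ with all probabilities in $\frac1N\mathbb Z$. Each player ranks its profiles strictly, by expected payoff, with ties broken in any way. Definition 1 is ordinal on finite games, so we may represent these rankings by payoffs within $1/N$ of the expected payoffs.

**Definition 2 (Robust outcome).** Let $X$ be empty or consist of one pure profile of $\Gamma$. Then $\Gamma$ has *robust outcome* $X$ if $\mathcal S_\infty=X$ in both of the following:

- the mixed extension of every game with the same strategies and with payoffs sufficiently close to those of $\Gamma$, including $\Gamma$ itself;
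- every $N$-grid of $\Gamma$, for all sufficiently large $N$.

If $X=\{\alpha\}$, we call $\alpha$ the *robust PTE* of $\Gamma$.

## 3 Kripke models and the impossibility triangle

The conjecture of Fourny (2018) is stated informally, so we fix a reading of it. Epistemic omniscience means that epistemic accessibility is equality. Full logical omniscience means that all logically possible worlds are normal, and that a deviation counts as impossible only if it occurs in none of them. Necessary rationality means that no possible deviation is profitable in any of these worlds. The resulting models can be described as follows.

**Definition 3 (Transparent model).** A transparent model consists of a nonempty set $\Lambda$ of worlds, a profile $\sigma(w)$ for each $w\in\Lambda$, and a closest-state function $f$. For every $w\in\Lambda$ and every strategy $\tau_i$ played somewhere in $\Lambda$, the world $f(w,i,\tau_i)$ lies in $\Lambda$, player $i$ plays $\tau_i$ in it, and
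$$u_i(\sigma(w))\ge u_i(\sigma(f(w,i,\tau_i))).$$
If $\tau_i=\sigma_i(w)$, then $f(w,i,\tau_i)=w$. The model is *useful* if at least two profiles occur in it, so that some agent could have acted otherwise.

**Theorem 1.**

*(a) A finite game without ties has no useful transparent model.*

*(b) In any game, if $\mathcal S_\infty$ is nonempty, then it is the set of profiles of a transparent model.*

*(c) The mixed extension of the prisoner's dilemma with payoffs $0,1,2,3$ has a transparent model in which every mixed strategy of each player occurs. In one of its worlds both players cooperate, and every deviation is strictly worse.*

*Proof (Theorem 1).* (a) Take a world in which $u_i$ is least. A possible deviation by $i$ would lead to a different profile whose payoff is no larger, and hence equal. This is a tie. So each player has only one possible strategy.

(b) Let $\Lambda=\mathcal S_\infty$. Send a deviation to $\tau_i$ to a profile of its slice with payoff $v_i^\infty$, which exists by Lemma 1.

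(c) If $p$ and $q$ are the probabilities of cooperating, then $u_1=1-p+2q$ and $u_2=1-q+2p$. Hence $v^1=(1,1)$ and $\mathcal S_1=\{p/2\le q\le 2p\}$. For every $p$, the profile $(p,p/2)$ lies in $\mathcal S_1$ and pays player 1 exactly 1. The symmetric statement holds for player 2. Thus $\mathcal S_\infty=\mathcal S_1$, and every strategy occurs in it. In the model of (b), mutual cooperation pays 2 and every deviation pays 1. ∎

With mixed strategies, the three properties are therefore compatible. We now ask whether agents can find the profiles of the model in (b).

## 4 Computability of the Perfectly Transparent Equilibrium

### 4.1 Theorems

**Theorem 2.** *Let $\varphi$ be a partial computable function from $\mathbb N$ to $\{0,1,2\}$. There is a computable sequence $(\Gamma_n)$ of finite three-player games with rational payoffs, which have the same strategies and differ in a single payoff entry. They have pure profiles $\alpha^1,\alpha^2$, different in every coordinate, such that:*

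*(a) if $\varphi(n)=0$, then $\Gamma_n$ has robust outcome $\emptyset$;*

*(b) if $\varphi(n)=o\in\{1,2\}$, then $\alpha^o$ is the robust PTE of $\Gamma_n$;*

*(c) if $\varphi(n)$ is undefined, then $\alpha^1$ and $\alpha^2$ are both PTEs of the mixed extension of $\Gamma_n$.*

The games $\Gamma_n$ themselves have ties. The size of the permitted perturbations and the required fineness of the grids depend on $n$. The theorem extends to more players, because a player with a single strategy deletes nothing.

**Corollary 1.** *For a suitable $\varphi$, the following hold.*

*(a) Existence of a PTE in mixed strategies is $\Pi^0_1$-complete for three-player games with rational payoffs, and already for the games $\Gamma_n$. No decidable set contains all games that have a robust PTE and no game with robust outcome $\emptyset$.*

*(b) No player has an algorithm that halts on every $\Gamma_n$ and returns her equilibrium strategy whenever $\Gamma_n$ has a robust PTE.*

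*(c) Among the $\Gamma_n$ with robust outcome $\emptyset$, the first level at which no mixed profile survives has no computable bound in $n$. It is also the first such level in all sufficiently fine grids.*

*(d) For every consistent, computably axiomatized extension of Peano arithmetic, some $\Gamma_n$ has a PTE in mixed strategies although the theory does not prove the $\Pi^0_1$ sentence saying so.*

In other words, an agent who must always reach a decision will sometimes miss an equilibrium that is unique, pure and robust. Three players are needed for this.

**Theorem 3.** *There is an algorithm that, given a finite two-player game with rational payoffs, decides whether its mixed extension has a PTE. If it has one, the coordinates of $v^\infty$ are algebraic, and the algorithm computes them.*

### 4.2 The game of a program

We first build games whose thresholds follow a prescribed piecewise affine map. Up to the end of Section 4.4, $\{i,j,h\}=\{1,2,3\}$.

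**Definition 4 (Program).** A program is a triple of continuous functions $G_i:[-3,3]^2\to[-10,10]$. Each is affine, with rational coefficients, on the triangles of a finite triangulation with rational vertices. Put $G(v)=(G_i(v_{-i}))_i$. A vector $v$ is *regular* if $v\in(-3,3)^3$ and $G(v)\gg v$.

The idea is to let player $i$ offer payoffs $w$ to her opponents and collect $G_i(w)$. An offer below their current thresholds has already been deleted. An offer above them leaves a surplus, which the opponents can spend on lowering her payoff. She does best by offering exactly $v_{-i}$, and so her next threshold is $G_i(v_{-i})$. Large penalties keep the different affine pieces, and the offers of different players, from interfering with each other.

Fix a program. Choose an integer $\lambda\ge14$ with $|G_i(w)-G_i(w')|\le\lambda\|w-w'\|_1$ for all $i,w,w'$. Set
$$L=5\lambda,\qquad T=200,\qquad K=500L,\qquad M=1000L^2,\qquad \varepsilon=80/M.$$
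The three outputs will be signalled by the threshold vectors
$$z^0=(8,9,10),\qquad z^1=(9,10,8),\qquad z^2=(10,8,9).$$

The graph $\{a\in\mathbb R^3:a_i=G_i(a_{-i})\}$ is a finite union of triangles. We call them the *rooms owned by $i$*, and regard rooms with different owners as distinct. There are also two *prize rooms*, numbered $o=1,2$, which have no owner.

**Definition 5 (The game of a program).** Let $x\in[-3,3]^3$ and $\gamma\in[0,1]$. In the game $\Gamma(x,\gamma)$, player $i$ has the following pure strategies:

- *safe* and *start*, which belong to no room;
- in each room that she owns, one *offer* for each vertex;
- in each room owned by another player, the *replies* *plain*, *rob* and *cut*;
- in each prize room, *plain* and the *accusations* $(j,b)$, where $j$ is an opponent and $b\in\{-4,11\}$.

A pure profile is an *agreement* if all three strategies belong to the same room. Otherwise it is a *disagreement*.

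*Agreement in a room owned by $i$.* The payoff vector is the offered vertex plus one term for each replier. The term of replier $j$ is
$$\text{plain: }0,\qquad \text{rob: }T(e_i+e_j-4e_h),\qquad \text{cut: }T(-Le_i+2e_j-3e_h).$$

*Agreement in prize room $o$.* The profile in which all play plain is $\alpha^o$, and it pays $z^o+\gamma\mathbf 1$. If both opponents of a player accuse her, they get 4 each and she gets the average of their two numbers $b$. In the remaining cases, accusers get $-30$ and the others get 0.

*Disagreement.* Each player is paid as follows.

| Her strategy | Her payoff |
|---|---|
| safe | $-LM$ |
| start | her coordinate of $x$ if both opponents play safe; otherwise $-2L^2M$ |
| in a room | $-2LM$ if an opponent plays start; $-LM$ if her opponents share a room; otherwise $-M$ |

### 4.3 Properties of the game of a program

Call the sum of the three payoffs the *total*. The following facts are read off the definition.

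- **(F1)** Payoffs at agreements lie in $[-K,K]$. All payoffs lie in $[-2L^2M,K]$.
- **(F2)** The total is $27+3\gamma\le30$ at $\alpha^1$ and $\alpha^2$, at most 19 at other agreements, and at most $-M$ at disagreements. It is at most $16-2T$ at an agreement containing rob or cut.
- **(F3)** If $j$ and $h$ share a room and $i$ is outside it, the payoff vector is $-t(Le_i+e_j+e_h)$ with $t\in\{M,2LM\}$.
- **(F4)** At a disagreement, replacing a strategy by another in the same room changes no payoff.

We use the convex cone
$$C_i=\{y:\ y_i+\lambda(|y_j|+|y_h|)\le0\}.$$

- **(F5)** The cut terms of rooms owned by $i$ lie in $C_i$. The vectors of (F3) lie in $a+C_i$ for every $a\in[-11,11]^3$, since $-5\lambda t+11+2\lambda(t+11)\le0$.
- **(F6)** Let $q$ be a room owned by $i$. If $y\in q+C_i$ and $y_{-i}\in[-3,3]^2$, then $y_i\le G_i(y_{-i})$. Indeed, $y_i\le G_i(a_{-i})-\lambda\|y_{-i}-a_{-i}\|_1$ for some $a\in q$.

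**Lemma 2 (Concentration in one room).** *If a mixed profile $\sigma$ satisfies $u(\sigma)\ge-3\cdot\mathbf 1$, there is a room $q$ with the following properties.*

*(a) Each player is in $q$ with probability at least $1-\varepsilon$.*

*(b) If some players move their probability from outside $q$ to strategies in $q$, nobody's payoff decreases.*

*(c) If $q$ has an owner, each replier plays plain in $q$ with probability at least $1/2$.*

*Proof (Lemma 2).* Let $D$ be 30 minus the total. By (F2), $D\ge0$ on pure profiles, and its expectation is at most 39. The probability $\delta$ of disagreement is thus at most $39/M$.

(a) Let $p_i(q)$ be the probability that $i$ is in room $q$. Then
$$1-\delta=\sum_q p_1(q)p_2(q)p_3(q)\le\max_q p_2(q)p_3(q).$$
For a maximizing $q$ we have $p_2(q),p_3(q)\ge1-\delta$. Also $\delta\ge(1-p_1(q))(1-\delta)$, so $1-p_1(q)\le2\delta\le\varepsilon$.

(b) Fix the strategies of two players, each satisfying (a). By (F1), a pure strategy of the third player in $q$ gives everybody at least
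$$-K-2\varepsilon\cdot2L^2M=-K-320L^2.$$
By (F1) and (F3), a pure strategy outside $q$ gives everybody at most
$$-(1-2\varepsilon)M+K=-M+160+K,$$
which is smaller. Moving probability into $q$ preserves (a), so we can treat the players one at a time.

(c) Suppose that a replier plays rob or cut in $q$ with probability $\rho$. By (F2), $39\ge\rho(1-\varepsilon)^2\,2T\ge\rho T$. Hence $\rho<1/5$, and plain has probability at least $1-\varepsilon-1/5$. ∎

The next two lemmas bound from below and from above what a player can secure. Let $\psi_i(y)=y_i-L(y_j+y_h)$.

**Lemma 3 (What an offer secures).** *For every point $a$ in a room owned by $i$, there is a mixed strategy $\sigma_i$ that yields the payoff vector $a$ against the plain replies of that room, and satisfies $\psi_i(u(\sigma_i,\tau_{-i}))\ge\psi_i(a)$ for all $\tau_{-i}$.*

*Proof (Lemma 3).* Mix the offers of the room so that their mean is $a$. By linearity, it suffices to prove the inequality for a vertex $a$ and pure $\tau_{-i}$.

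At an agreement, a rob adds $T(1+3L)$ to $\psi_i$ and a cut adds 0. At a disagreement where nobody plays start, $u_i\ge-LM$ and $u_j,u_h\le-M$, so $\psi_i(u)\ge LM$. If $j$ plays start, then $u_i=-2LM$, $u_j=-2L^2M$ and $u_h<0$, so again $\psi_i(u)\ge LM$. Finally, $\psi_i(a)\le10+6L\le LM$. ∎

**Lemma 4 (No strategy secures more).** *Let $v$ be regular, $\sigma\in S(v)$ and $u_i(\sigma)>G_i(v_{-i})$. Then there is a profile $\tau$ with $\tau_i=\sigma_i$, $u(\tau)\gg v$ and $u_i(\tau)<u_i(\sigma)$.*

*Proof (Lemma 4).* Note that $u_i(\sigma)>v_i$. Let $q$ be the room of Lemma 2. By (F4), changes of strategy within $q$ affect only agreements in $q$, and these have positive probability.

*Case 1: $q$ is owned by an opponent $j$.* Let $h$ move a little probability from plain to rob. The payoffs change by a small positive multiple of $e_j+e_h-4e_i$, as required.

*Case 2: $q$ is owned by $i$, and some replier plays rob in $q$ with positive probability.* Let that replier move a little probability from rob to cut. The payoffs change by a small positive multiple of $-(L+1)e_i+e_j+e_h$, as required.

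*Case 3: $q$ is owned by $i$, and nobody plays rob in $q$.* Let $j$ and $h$ move all their probability outside $q$ to plain in $q$. The resulting payoff vector $y$ satisfies $y\ge u(\sigma)$. As long as the repliers use only plain and cut in $q$, the payoff vector lies in the convex set $q+C_i$, by (F3) and (F5).

Put $s_j=y_j-v_j$ and $s_h=y_h-v_h$. Both lie in $[0,39]$, because $y\ge v\ge-3\cdot\mathbf 1$ and the total is at most 30. They are not both zero, since (F6) would then give $u_i(\sigma)\le y_i\le G_i(v_{-i})$. So for small $\eta>0$ the numbers
$$d_j=\frac{2s_j+3s_h}{5}-\eta,\qquad d_h=\frac{3s_j+2s_h}{5}-\eta$$
lie in $(0,39]$.

Let $p\ge1/2$ be the probability that $i$ is in $q$. Let $j$ and $h$ move probabilities $d_j/(pT)$ and $d_h/(pT)$ from plain to cut. These amounts are below $1/2$, so Lemma 2(c) allows the move. The new payoff vector is
$$y'=y+d_j(-Le_i+2e_j-3e_h)+d_h(-Le_i+2e_h-3e_j),$$
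and it satisfies $y'_{-i}=v_{-i}+(\eta,\eta)$. For small $\eta$, (F6) gives
$$y'_i\le G_i(v_{-i})+2\lambda\eta<u_i(\sigma)\le y_i.$$
Scaling both moves by a common factor traces the segment from $y$ to $y'$. On this segment, except possibly at $y$, both opponents are strictly above their thresholds. At some point of it, the payoff of $i$ lies strictly between $v_i$ and $u_i(\sigma)$. This point gives $\tau$.

*Case 4: $q$ is a prize room.* Let $j$ and $h$ first move entirely into $q$, and then both accuse $i$ with $b=11$. Neither step lowers $u_i$, since no payoff in the room exceeds 11. Now let them shift probability continuously to $b=-4$. At the end $u_i\le-4<v_i$, so on the way there is a profile $\tau$ with $v_i<u_i(\tau)<u_i(\sigma)$.

Conditional on agreement, the expected payoff vector $a$ of $\tau$ has $a_i\in[-4,11]$ and $a_j=a_h=4$. By (F5), $u(\tau)\in a+C_i$. Therefore
$$\lambda\bigl(|u_j(\tau)-4|+|u_h(\tau)-4|\bigr)\le a_i-u_i(\tau)<14.$$
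Both opponents get more than 3, which exceeds their thresholds. ∎

We treat the game and its approximations together. An *approximating sequence* for $\Gamma(x,\gamma)$ is either a sequence of $N$-grids with $N\to\infty$, or a sequence of mixed extensions of games whose payoffs converge to those of $\Gamma(x,\gamma)$. The latter includes the constant sequence. A superscript $N$ refers to a term of the sequence. In both cases, the pure strategies are available, every mixed strategy is a limit of available strategies, and $u^N-u\to0$ uniformly.

**Lemma 5 (One level executes one step).** *Along an approximating sequence, let $v^N\to v$ with $v$ regular. Then $S^N(v^N)\ne\emptyset$ for large $N$, and $m^N(v^N)\to G(v)$.*

*Proof (Lemma 5).* Let $a$ be the point of the graph of $G_i$ with $a_{-i}=v_{-i}+(\eta,\eta)$. For small $\eta>0$ we have $a\gg v$. Approximate the strategy of Lemma 3 by available strategies $\sigma_i^N$. The plain replies show that the slice of $\sigma_i^N$ in $S^N(v^N)$ is nonempty for large $N$. Uniformly on this slice,
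$$u_i^N\ge\psi_i(a)+L(v_j+v_h)-o(1)=a_i-2L\eta-o(1).$$
Letting $\eta\to0$ gives $\liminf m_i^N(v^N)\ge G_i(v_{-i})$.

Suppose that $\limsup m_i^N(v^N)>G_i(v_{-i})$. Along a subsequence we can then choose profiles $\sigma^N\in S^N(v^N)$, each minimizing $u_i^N$ on its own slice, that converge to some $\sigma\in S(v)$ with $u_i(\sigma)>G_i(v_{-i})$. Take $\tau$ from Lemma 4, and available strategies $\tau^N_{-i}\to\tau_{-i}$. The inequalities of that lemma are strict. So for large $N$ the profile $(\sigma_i^N,\tau^N_{-i})$ lies in the same slice as $\sigma^N$ and pays $i$ less, a contradiction. ∎

**Lemma 6 (The first two levels load the input).** *Along an approximating sequence, the level-2 thresholds converge to $x$.*

*Proof (Lemma 6).* Safe always pays $-LM$. Every other pure strategy pays strictly less against two players who play start. Thus safe is the only maximin strategy in $\Gamma(x,\gamma)$. Let $\tau_j^N$ be a maximin strategy of $j$ in the $N$-th game. By compactness, $\tau_j^N$ converges to safe, and the level-1 thresholds converge to $-LM\cdot\mathbf 1$. Whatever $i$ plays, the pair $\tau^N_{-i}$ gives both opponents at least their level-1 thresholds.

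Against $\tau^N_{-i}$, start pays $x_i+o(1)$. So its slice in $\mathcal S_1^N$ is nonempty for large $N$. In $\Gamma(x,\gamma)$, when $i$ plays start, an opponent gets at least $-LM$ only by playing safe with probability 1. These slices therefore shrink to the profile in which both opponents play safe. Hence start secures $x_i+o(1)$.

Conversely, suppose that along a subsequence $\sigma_i^N\to\sigma_i$, and that $\sigma_i^N$ has a nonempty slice in $\mathcal S_1^N$ on which $u_i^N\ge x_i+\eta$, with $\eta>0$ fixed. Then $\sigma_i$ is not safe. Against two safe opponents, start pays $x_i$, a strategy in a room pays $-M$, and safe pays $-LM$. So the payoff of $i$ at $(\sigma_i^N,\tau_{-i}^N)$ converges to a number in $(-LM,x_i]$. For large $N$ this profile lies in the slice and pays less than $x_i+\eta$, a contradiction. ∎

**Lemma 7 (The last levels deliver the output).** *There is a rational $\gamma\in(0,1]$, independent of $x$, with the following property. Suppose that along an approximating sequence the thresholds at a fixed level $k$ converge to $z^o$. Then for large $N$ we have $\mathcal S^N_k=\emptyset$ if $o=0$, and $\mathcal S^N_\infty=\{\alpha^o\}$ if $o\in\{1,2\}$.*

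*Proof (Lemma 7).* Let $o\in\{1,2\}$. The following holds at $\alpha^o$.

> $(*)$ If a player replaces her strategy in $\alpha^o$ by another pure strategy, everybody loses strictly, and she loses more than twice as much as each opponent.

Indeed, a lone accuser loses at least 38, while each opponent loses between 8 and 11. For a strategy outside the room, use (F3).

These are finitely many strict inequalities. So there is $\eta>0$, uniform in $x$ and $\gamma$, such that $(*)$ persists when payoffs are perturbed by at most $\eta$ and each opponent follows $\alpha^o$ with probability at least $1-\eta$. Let $U^o$ be the set of profiles in which every player follows $\alpha^o$ with at least this probability. Changing one player at a time shows that $\alpha^o$ is the unique best profile in $U^o$ for every player. This also holds in the perturbed games and in the grids.

Now let $o\in\{0,1,2\}$ and suppose that $u(\sigma)\ge z^o-\gamma\mathbf 1$. The total is at least $27-3\gamma$. By (F2), pure profiles other than $\alpha^1,\alpha^2$ have probability at most $\gamma$. A product distribution supported on $\{\alpha^1,\alpha^2\}$ is concentrated on one of them. By compactness, for small $\gamma$ the profile $\sigma$ is therefore close to some $\alpha^{o'}$, and $u(\sigma)$ is close to $z^{o'}$, uniformly in $x$. If $o'\ne o$, then $z^{o'}$ is smaller than $z^o$ by at least 1 in some coordinate. We can thus fix a rational $\gamma>0$ such that $S(z^o-\gamma\mathbf 1)$ is empty for $o=0$ and contained in $U^o$ for $o=1,2$.

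For large $N$ we have $\mathcal S_k^N\subseteq S(z^o-\gamma\mathbf 1)$. This settles $o=0$. For $o=1,2$ and large $N$, the set $\mathcal S_k^N$ contains $\alpha^o$, whose payoffs converge to $z^o+\gamma\mathbf 1$. Since $\alpha^o$ is best for everybody in this set, it is never deleted. In a grid it is then the only PTE, by Theorem 1(a) and (b).

In a mixed extension, drop the superscript $N$ and put $s=u(\alpha^o)-v^\infty\ge0$. Choose $i$ with $s_i$ largest. By Lemma 1, some $\sigma\in\mathcal S_\infty$ has $\sigma_i=\alpha_i^o$ and $u_i(\sigma)=v_i^\infty$. Suppose that $\sigma\ne\alpha^o$, and pass from $\alpha^o$ to $\sigma$ one opponent at a time. By $(*)$, the opponents together lose more than twice what $i$ loses. This gives $2s_i<s_j+s_h$, which is impossible. Hence $\sigma=\alpha^o$, so $s=0$ and $\mathcal S_\infty=\{\alpha^o\}$. ∎

### 4.4 Counter machines as programs

A program is restricted in two ways. Every threshold must increase at every step, and $G_i$ cannot read the threshold of player $i$. We meet the first restriction by letting negative thresholds shrink towards zero. We meet the second by passing the data from player to player.

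**Lemma 8 (Programs are universal).** *For every partial computable $\varphi:\mathbb N\to\{0,1,2\}$, there are a program $G$ and a computable sequence of rational vectors $x^n\in(-3,3)^3$, differing only in their second coordinate, such that:*

*(a) if $\varphi(n)=o$, then the orbit $x^n,G(x^n),\dots$ reaches $z^o$, and all its earlier terms are regular;*

*(b) if $\varphi(n)$ is undefined, then the orbit is infinite, and all its terms are regular and have negative coordinates.*

*Proof (Lemma 8).* By Minsky (1967, Chapter 14), there is a two-counter machine that, started with counters $(2^n,0)$, stops in a halting state numbered $\varphi(n)$ if this is defined, and runs forever otherwise. We may assume that it empties both counters before halting. Each non-halting state addresses one counter. It either increments that counter, or tests it and decrements it if it is positive. The next state depends on the current state and on whether a test found zero.

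*Encoding.* At scale $r\in(0,1]$, counter values $n_1,n_2$ are represented by three *tokens*, named $0,1,2$, with values
$$X_0=r,\qquad X_1=r(1+2^{-n_1}),\qquad X_2=r(1+2^{-n_2}).$$
Each player holds one token. She also has a *label*, consisting of the name of her token, a machine state, a phase in $\{0,1,2\}$ and a bit. Number the labels $0,\dots,B-1$. If player $i$ has label $\beta_i$ and token value $X$, her coordinate is
$$v_i=-16^{-\beta_iB^{i-1}}X.$$

For each pair of labels $(\beta_j,\beta_h)$, consider the polygon
$$\bigl\{(-16^{-\beta_jB^{j-1}}X,\ -16^{-\beta_hB^{h-1}}Y):\ 0\le X,Y\le2,\ \ X/2\le Y\le2X\bigr\}.$$
At a nonzero point of it, the ratio of the coordinates lies in $16^E\,[1/2,2]$, where $E=\beta_hB^{h-1}-\beta_jB^{j-1}$. These intervals are disjoint for different integers $E$. Moreover, $E$ determines both labels, because two labels differ by less than $B$. So the polygons meet only at the origin. From $v_{-i}$, player $i$ can thus read both opponents' labels, and their token values are linear functions on each polygon.

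*Update rule.* We prescribe $G_i$ on the polygons whose two labels have the same state, the same phase and different tokens. Player $i$ holds the token that she does not see. Put $\theta=16^{-B^3}$.

Suppose that the state addresses counter $c$, and let $c'=3-c$. The holder of token $c'$ takes over token $c$, the holder of $c$ takes over 0, and the holder of 0 takes over $c'$. The phase advances modulo 3. Except as stated below, token values are multiplied by $\theta$, the state is kept, and bits are set to 0.

- In phase 0, the player taking over $c$ sees both $X_0$ and $X_c$. For an increment, her new value is $\theta(X_0+X_c)/2$. For a test with $X_c\le\frac32X_0$, it is $\theta(2X_c-X_0)$. For a test with $X_c=2X_0$, it is $\theta X_c$, and she sets her bit to 1.
- In phase 1, each player sets her bit to 1 if she sees a bit equal to 1.
- In phase 2, two bits equal 1 if a test found zero, and none does otherwise. Every player therefore knows the result, and writes the next state.

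In each case $G_i$ is the coordinate that encodes the new label and token value of player $i$. Three updates perform one step of the machine, and each multiplies the scale by $\theta$.

In halting state $o$, let $G_i=\theta r z_i^o$. Here $r$ is read from the token of her lower-numbered opponent, as $X_0$, $X_1/2$ or $X_2/2$. Finally, prescribe
$$G_i(t z^o_{-i})=4t z_i^o\qquad(0\le t\le1/4,\quad o=0,1,2).$$

*Extension to a program.* Each $G_i$ is now linear on each of finitely many rational polygons and segments, with values in $[-10,10]$. Any two of these pieces meet only at the origin. This includes the two pieces of a test, and the last three segments, which lie on distinct rays of the positive quadrant. Take a rational triangulation of $[-3,3]^2$ in which all pieces are subcomplexes. Assign 0 to the vertices that have no value yet, and interpolate. This gives a program.

*The orbit.* Let $x^n$ encode the initial state and the counters $(2^n,0)$, with $r=1$, phase 0, all bits 0, and token $i-1$ held by player $i$. Only $x_2^n$ depends on $n$.

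During the simulation, every coordinate lies in $[-2r,-16\theta r]$, and after an update it is at least $-2\theta r$. These vectors are therefore regular, which proves (b). If the machine halts in state $o$, the orbit moves to $tz^o$, where $t=\theta r\le1/4$ is a power of $1/4$. It is then multiplied by 4 at each step, through regular vectors, until it equals $z^o$. ∎

### 4.5 Proof of the main theorems

*Proof (Theorem 2).* Take $G$ and $x^n$ from Lemma 8 and $\gamma$ from Lemma 7, and let $\Gamma_n=\Gamma(x^n,\gamma)$. These games differ only in the payoff of player 2 at (safe, start, safe).

Fix $n$ and an approximating sequence. By Lemma 6, the level-2 thresholds converge to $x^n$. By Lemma 5 and induction, the level-$(k+2)$ thresholds converge to the iterate $G^k(x^n)$, as long as the earlier iterates are regular.

If $\varphi(n)=o$, the thresholds at some fixed level converge to $z^o$. Lemma 7 then gives the required set of PTEs for all large $N$. This holds along every approximating sequence, so the outcome is robust.

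If $\varphi(n)$ is undefined, use the constant sequence. All thresholds are negative, while $\alpha^1$ and $\alpha^2$ have positive payoffs. Both survive every level. ∎

*Proof (Corollary 1).* Let $\varphi(n)$ be the output, modulo 3, of the $n$-th Turing machine on input $n$. The sets $\varphi^{-1}(o)$ are $\Sigma^0_1$-complete. For $o\ne o'$, no decidable set $Z$ contains $\varphi^{-1}(o)$ and avoids $\varphi^{-1}(o')$. Otherwise, consider a machine that outputs $o'$ on $Z$ and $o$ elsewhere: its index could lie neither in $Z$ nor outside it. With Theorem 2, this proves (b), and the hardness and inseparability claims in (a).

Each $\mathcal S_k$ has a first-order definition in the ordered field of real numbers, which can be computed from the game and $k$. The theory of this field is decidable (Tarski, 1951). By Lemma 1, a PTE exists exactly when every $\mathcal S_k$ is nonempty. This is a $\Pi^0_1$ condition, which completes (a).

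A computable bound in (c) would thus decide $\varphi^{-1}(0)$. By Lemmas 5 to 7, the first empty level is the one at which the orbit reaches $z^0$, both in the mixed extension and in fine grids.

A theory as in (d) proves only true $\Pi^0_1$ sentences. If it proved existence for every $\Gamma_n$ that has a PTE, the complement of $\varphi^{-1}(0)$ would be computably enumerable, which it is not. ∎

*Proof (Theorem 3).* Let $\{i,j\}=\{1,2\}$. For $t\le\max u_j$, put
$$g_i(t)=\sup_{\sigma_i}\ \min\{u_i(\sigma_i,\sigma_j):u_j(\sigma_i,\sigma_j)\ge t\},$$
where $\sigma_i$ ranges over the strategies for which the set is nonempty. This function has a first-order definition over the reals with rational parameters, so it is semialgebraic.

For fixed $\sigma_i$, payoffs are affine in $\sigma_j$. The values of $u_i$ subject to $u_j\ge v_j$, if there are any, therefore form an interval $[a,b]$. If $b\ge v_i$, the minimum of $u_i$ on the slice of $\sigma_i$ in $S(v)$ is $\max(v_i,a)$. Otherwise the slice is empty and $a<v_i$. Hence, whenever $S(v)\neq\emptyset$,
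$$m_i(v)=\max(v_i,g_i(v_j)).\tag{1}$$

The algorithm computes the algebraic vectors $v^1,v^2,\dots$. It stops if $\mathcal S_k=\emptyset$ or $v^{k+1}=v^k$, and in these cases the answer is clear. It also stops if there is a vector $y\gg v^k$ such that:

1. $S(y)\ne\emptyset$;
2. for both $i$, the function $g_i$ is strictly increasing on $[v_j^k,y_j)$ and tends to $y_i$ at the right endpoint;
3. $m$ has no fixed point in $R=[v_1^k,y_1)\times[v_2^k,y_2)$.

These conditions are first-order, so the existence of $y$ is decidable.

Suppose that $y$ exists. By conditions 1 and 2 and equation (1), $m$ is defined on $R$ and maps it into itself. So a PTE exists and $v^\infty\le y$. By Lemma 1 and condition 3, $v^\infty\notin R$, so $v_j^\infty=y_j$ for some $j$. Condition 2 and equation (1) then give $v_i^\infty=y_i$. Thus $y=v^\infty$ is the unique solution of a first-order condition with algebraic parameters. It is algebraic and can be computed.

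It remains to show that the algorithm stops. Suppose that neither of the first two stopping rules ever applies. If one coordinate of $v^k$ were eventually constant, so would be the other, by (1). Hence both increase infinitely often, and $y=v^\infty$ satisfies $y\gg v^k$ for all $k$. Condition 1 holds by Lemma 1.

By the monotonicity theorem for semialgebraic functions (van den Dries, 1998, Chapter 3), $g_i$ is constant or strictly monotone on some open interval with right endpoint $y_j$. Each increase of the $i$-th threshold has the form $v_i^{k+1}=g_i(v_j^k)$. So $g_i$ is strictly increasing on that interval and tends to $y_i$. This gives condition 2 for large $k$. By (1), $m$ is then order-preserving on $R$. A fixed point in $R$ would bound all later thresholds from above, which contradicts their convergence to $y$. This gives condition 3. ∎

## 5 Conclusion and summary

We asked whether agents can predict each other perfectly by deduction. The answer depends on the setting.

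- For pure strategies in finite games without ties, the deduction ends. The impossibility triangle holds in the sense of Definition 3: a model with all three properties contains only one profile.
- For mixed strategies, the triangle fails. With two players and rational payoffs, the limit of the levels can also be computed.
- With three players and mixed strategies, the levels can simulate any machine. No algorithm that always halts agrees with the PTE, even if agreement is required only where the PTE is unique, pure and robust.

Each individual grid is a finite game and can be solved by running the deletion. What cannot be computed in general is the answer on which all sufficiently fine grids agree. We have not determined whether existence in mixed strategies remains undecidable when the input game is required to have no ties among its pure profiles.

## 6 Acknowledgements

The deletion procedure, its reading as levels of logical omniscience and the impossibility triangle are due to Fourny. Simulating machines by piecewise affine maps goes back to Moore (1990) and to Koiran, Cosnard and Garzon (1994). Letting such a simulation shrink towards the origin is an idea used by Blondel et al. (2001). Players who see all data except their own are those of Chandra, Furst and Lipton (1983). Singling out the player who departs from two who agree is a standard device of implementation theory (Maskin, 1999). Lemma 1 adapts the usual compactness argument for rationalizability (Bernheim, 1984).
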